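# Estimating a sparse reduction in high dimensions without the linearity condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparse sliced inverse regression rest on a linearity condition on the predictors and a coverage condition on the inverse regression curve. This paper removes both when the number of predictors, $p$, exceeds the sample size, $n$. For elliptical predictors, the proposed estimator satisfies the oracle inequality of Wang et al. (2015) with a smaller remainder and no eigenvalue condition. For arbitrary sub-Gaussian predictors, it satisfies an oracle inequality for a stronger loss, the regression information discarded by the reduction. With $d$ indices, $s$ relevant predictors and a link of smoothness $\beta>d/4$, the minimax rate for this loss is shown to be
$$\frac{s\log p}{n}+\Big(\frac{s\log p}{n^2}\Big)^{2\beta/(4\beta+d)}.$$
If the indices are identifiable and $\beta>\max(1,d/2)$, the reduced predictors themselves are estimated at the rate $\{s\log p+(\log n)^{d/2}\}/n$. The main tool is a weighted ridge criterion whose noise term has the same mean for every candidate reduction.

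Keywords: Linearity condition; Minimax rate; Model-free dimension reduction; Sparsity

## 1 Introduction

A regression with many predictors is usually preceded by a step that replaces them with a few linear combinations. What is discarded at that step cannot be recovered later, so its validity should depend as little as possible on the distribution of the predictors. Let $X\in\mathbb R^p$ have mean $\mu$ and non-singular covariance $\Sigma$. Let $Y\in\{1,\ldots,G\}$ be a categorical or sliced response, with indicator vector $L\in\mathbb R^G$. Sufficient dimension reduction (Li 1991, Cook 1998) looks for a $p\times d$ matrix $M$, here with few non-zero rows, such that
$$Y\perp\!\!\!\perp X\mid M^\top X.\tag{1}$$

Wang et al. (2015) estimate $M^\top X$ through $B^0=\Sigma^{-1}\mathrm{cov}(X,L)$. Their Theorem 2.1 bounds $\|\tilde{\mathbf X}\hat B-\tilde{\mathbf X}B^0\|_F^2$, where $\tilde{\mathbf X}$ is the centered design. The bound is the approximation error of any matrix of rank at most $d$ with row support $\mathcal A$, plus a remainder of order at least
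$$d\{|\mathcal A_0|^2+G\log n+|\mathcal A|\log n\log p\},\tag{2}$$
where $\mathcal A_0$ is the support of $B^0$. They assume that $X$ is elliptical and sub-Gaussian, together with a restricted eigenvalue condition and growth conditions.

Later work obtained optimal rates for sparse sliced inverse regression; see Lin et al. (2019), Tan et al. (2020), Lin et al. (2021) and Huang et al. (2023). All of it retains ellipticity or its consequence, the linearity condition, as well as coverage. This cannot be repaired by a better analysis. Without linearity the columns of $B^0$ can point in irrelevant directions, as Section 3 illustrates.

For fixed $p$, methods that avoid linearity include those of Xia et al. (2002), Fukumizu et al. (2009) and Ma & Zhu (2012). For $p>n$, Yang et al. (2017) allow a non-Gaussian design but need its density, while the recent theory of Xu et al. (2026) concerns one index, Gaussian predictors and a successful screening step. Alquier & Biau (2013) and Radchenko (2015), for one index, and Steffen (2023), for several, fit the link and the indices jointly under an unknown design. The error of the fitted regression function then bounds the information lost by the reduction. This route cannot give a rate better than
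$$\frac{s\log p}{n}+n^{-2\beta/(2\beta+d)},\tag{3}$$
because the link cannot be estimated faster (Stone 1982).

We show that the reduction can be estimated polynomially faster than (3) whenever its second term dominates by a power of $n$. The law of $X$ is unknown and only required to be sub-Gaussian. To our knowledge, this gives the first minimax rate for a sparse reduction with no linearity, coverage or eigenvalue condition. In the elliptical case the same procedure needs no smoothness, and it replaces (2) by $\max(|\mathcal A|,d)(\log p+d\log n)$.

Several ideas are borrowed. Fukumizu et al. (2009) scored reductions by a kernel ridge criterion. Ma & Zhu (2012) observed that residual covariances are protected either by linearity or by a good fit of the link. Selection through tests follows Birgé (2006). The exponent $4\beta/(4\beta+d)$ and the random-sign lower bound come from nonparametric testing (Ingster & Suslina 2003, Baraud et al. 2003). The ingredient we believe to be new is the weighting in Proposition 2.1. It is related in spirit to difference-based variance estimation (Hall et al. 1990) and to Lewis weights (Cohen & Peng 2015).

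Subsections 2.2 and 2.3 introduce the loss and the criterion. The estimator is defined in Subsection 2.4, its computation is discussed in Subsection 2.5, and the results are stated in Subsection 2.6. Section 3 gives examples, and Section 4 contains the proofs.

## 2 Methodology

### 2.1 Notation

It is convenient to have $2n$ independent observations $(x_i,y_i)$; this affects only constants. The first $n$ form the main sample and the rest the auxiliary sample. The matrix $\tilde{\mathbf X}$ is the centered design of all $2n$ observations, and $\mathbf L$ is the $n\times G$ indicator matrix of the main sample.

We write $|\cdot|$ for the Euclidean norm and for cardinality. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a vector-valued function $f$, let $\|f\|^2=E|f(X)|^2$, and let $\|f\|_0^2$ be the average of $|f|^2$ over the auxiliary sample. The matrix with rows $f(x_1)^\top,\ldots,f(x_n)^\top$ is denoted by $[f]$.

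For $\mathcal S\subseteq\{1,\ldots,p\}$, let $\mathcal F_{\mathcal S}^k$ be the space of affine maps $\mathbb R^p\to\mathbb R^k$ that depend only on the predictors in $\mathcal S$. Let $P_{\mathcal S}$ be the projection of $\mathbb R^n$ onto $\{[f]:f\in\mathcal F^1_{\mathcal S}\}$. A *reduction* is an affine map $u:\mathbb R^p\to\mathbb R^d$, identified with $u(X)$. It is *standardized* if it has mean zero and covariance $I_d$. The coordinatewise $L_2$ projection onto affine functions of $u$ is $\Pi_u$. Finally,
$$D(q)=\max(q,d)(\log p+d\log n).$$

### 2.2 A short review of sliced inverse regression

Let $\eta(x)=E(L\mid X=x)$. Sliced inverse regression targets the best affine approximation to $\eta$, namely $f^0(x)=EL+B^{0\top}(x-\mu)$. We measure a reduction by
$$\mathcal E(u)=\|\eta-E(\eta\mid u)\|^2.$$
This is the increase in the smallest attainable mean squared error for predicting $L$ when $X$ is replaced by $u$. It vanishes exactly when $u$ is sufficient in the sense of (1).

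This loss dominates that of Wang et al. (2015). Put $B_u=\Sigma^{-1}\mathrm{cov}\{X,E(L\mid u)\}$. Bessel's inequality gives
$$\|\Sigma^{1/2}(B_u-B^0)\|_F^2\le\mathcal E(u).\tag{4}$$
If $X$ is elliptical, then $E(X\mid u)=\Pi_uX$. In that case $B_u$ is the coefficient matrix of the least squares regression of $L$ on $u$, and the left side of (4) equals $\|f^0-\Pi_uf^0\|^2$.

### 2.3 A unit-diagonal representation

Suppose the fit of a reduction is measured by a quadratic form $\langle\mathbf L,R\mathbf L\rangle$, where $R$ depends on the design. Given the design, its mean is
$$\langle[\eta],R[\eta]\rangle+\sum_iR_{ii}\{1-|\eta(x_i)|^2\}.$$
For the residual sum of squares on $N$ features, the last sum is unknown and can change by order $N$ between reductions. We choose weights that make it the same for all reductions. Comparisons are then disturbed only by fluctuations of order $\sqrt N$.

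Let $\Phi$ be a matrix with $n$ rows $\Phi_i^\top$ satisfying $|\Phi_i|^2\le1/4$. Proposition 2.1 shows that there is a unique diagonal matrix $\Lambda$, with entries in $[3/4,1]$, such that
$$R(\Phi)=(\Lambda+\Phi\Phi^\top)^{-1}$$
has unit diagonal. Clearly $0\preceq R(\Phi)\preceq(4/3)I_n$. The usual ridge identity gives, for any matrix $F$ with rows $F_i^\top$,
$$\langle F,R(\Phi)F\rangle=\min_\theta\Big\{\sum_{i=1}^n\frac{|F_i-\theta^\top\Phi_i|^2}{\Lambda_{ii}}+\|\theta\|_F^2\Big\}.\tag{5}$$

### 2.4 Estimating a sparse reduction

*Candidates.* Fix $d$ and a maximal model size $\bar s\ge d$. For each $\mathcal S$ with $d\le|\mathcal S|\le\bar s$, consider those $u\in\mathcal F_{\mathcal S}^d$ for which the auxiliary-sample second-moment matrix of $(1,u)$ has eigenvalues in $[1/2,2]$. Let $\mathcal U_{\mathcal S}$ be a maximal $n^{-1}$-separated subset of them for $\|\cdot\|_0$. Let $\mathcal U$ be the disjoint union of these finite sets, and write $D_u=D(|\mathcal S|)$ for $u\in\mathcal U_{\mathcal S}$.

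*Features.* Fix a tensor-product Daubechies basis on $\mathbb R^d$ with $m_0$ times continuously differentiable generators. Write $\psi_{jk}$ for its elements of level $j\ge0$, without the normalizing factor $2^{jd/2}$. Level zero includes the scaling functions.

Let $\phi_J(z)$ collect the values $c_d(j+1)^{-1}\psi_{jk}(z)$ over all $j\le J$ and all $k$ such that the support of $\psi_{jk}$ meets $\{|z|\le J-j\}$. Choose $c_d>0$ so that $|\phi_J(z)|^2\le1/16$ for all $J$ and $z$. For fixed $d$, the length of $\phi_J$ satisfies
$$N_J\le C\sum_{j\le J}2^{jd}(J-j+1)^d\le C2^{Jd}.$$

Put $J_n=\lceil d^{-1}\log_2n\rceil$ and $u_i=u(x_i)$. Let $R_u=R(\Phi)$, where the $i$-th row of $\Phi$ is
$$\Big(\phi_{J_n}(u_i),\ \frac{(1,u_i)}{4\max_{l\le n}|(1,u_l)|}\Big).$$
For $v\in\mathcal U$, define $R_{u,v,J}$ in the same way after appending $\phi_J(v_i)$ to the $i$-th row.

*Criterion.* Let
$$Q_1(u)=\max_{|\mathcal S|\le2\bar s}\big[\|P_{\mathcal S}R_u\mathbf L\|_F^2-\lambda D(|\mathcal S|)\big]_+,$$
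$$Q_2(u)=\max_{v\in\mathcal U,\ J\le J_n}\big[\langle\mathbf L,(R_u-R_{u,v,J})\mathbf L\rangle-\lambda(D_v+\sqrt{N_JD_v})\big]_+ .$$
The first asks whether the residuals left by $u$ are correlated with a few predictors. The second asks whether a nonlinear function of another reduction improves the fit. For $\tau\in[0,\infty]$, let $\hat u$ minimize
$$Q(u)=Q_1(u)+\min\{Q_2(u),\tau\}+D_u$$
over $\mathcal U$. Let $\hat M$ be the $p\times d$ slope matrix of $\hat u$. Let $\hat f$ be the least squares fit of $L$ on $(1,\hat u)$ in the main sample, and let $\hat B$ be its $p\times G$ slope matrix. Then $\hat B$ is row sparse and has rank at most $d$.

### 2.5 Computation

The weights minimize the convex function $\mathrm{trace}(\Lambda)-\log\det(\Lambda+\Phi\Phi^\top)$, whose partial derivatives are $1-R_{ii}$. Each quadratic form is therefore easy to evaluate. The search over $\mathcal U$, however, is exhaustive. Our results concern attainable accuracy, and no polynomial-time implementation is claimed.

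### 2.6 Theoretical properties

Throughout, $p\ge n$, and $Z=\Sigma^{-1/2}(X-\mu)$ satisfies $E\exp(b^\top Z)\le\exp(\rho^2|b|^2/2)$ for all $b$, with $\rho$ fixed. We take $D(\bar s)\le c_0n$ and a fixed $\lambda\ge\lambda_0$, where $c_0,\lambda_0>0$ depend only on $\rho$. No bound on the eigenvalues of $\Sigma$ is imposed. We begin with the properties of the weights.

**Proposition 2.1** *The matrix $R(\Phi)$ exists and is unique. If $\Phi'$ is obtained by appending $N$ columns to $\Phi$, and its rows also have squared norm at most $1/4$, then*
$$\|R(\Phi)-R(\Phi')\|_F\le8\sqrt N.$$

For $0<\beta<m_0$ and continuous $g:\mathbb R^d\to\mathbb R^G$, define the Hölder–Zygmund norm
$$\|g\|_\beta=\sup_z|g(z)|+\sup_{z,\,h\ne0}|h|^{-\beta}|\Delta_h^{\lfloor\beta\rfloor+1}g(z)|,$$
where $\Delta_hg(z)=g(z+h)-g(z)$. It is bounded by a multiple of the usual Hölder norm. Put
$$\ell_n=\begin{cases}(\log n)^{d/2},&\beta>d/2,\\ n^{1-2\beta/d}(\log n)^{d/2+3},&\beta\le d/2.\end{cases}$$

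One part of the main result uses the following identifiability condition on a standardized reduction $U$ and a link $g$. It is discussed in Section 3.

**Assumption ID($\gamma$).** Every reduction $u$ with at most $\bar s$ predictors satisfies
$$\|g(U)-E\{g(U)\mid u\}\|^2\ge\gamma\|U-\Pi_uU\|^2.$$

**THEOREM 2.1**

*(a) Let $X$ be elliptical, let $\eta$ be arbitrary, and let $\tau<\infty$. For every $B$ of rank at most $d$ whose row support $\mathcal A$ has at most $\bar s$ elements,*
$$\|\tilde{\mathbf X}\hat B-\tilde{\mathbf X}B^0\|_F^2=O_P\big\{n\|\Sigma^{1/2}(B-B^0)\|_F^2+D(|\mathcal A|)+\tau\big\}.$$
*The implied constants depend only on $\rho$ and $\lambda$, so $d$ and $G$ may diverge.*

*(b) Let the law of $X$ be arbitrary, subject to the sub-Gaussian assumption. Take any standardized reduction $U=M^\top(X-\mu)$ with at most $s\le\bar s$ predictors, and any $g$ with $\|g\|_\beta\le H$. Put*
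$$r=n\|\eta-g(U)\|^2+D(s)+\ell_n.$$
*There is a constant $C$, depending only on $\rho,\lambda,d,\beta,H$ and the wavelet basis, such that if $\tau\ge Cr$, then with probability at least $1-C/n$,*
$$n\,\mathcal E(\hat u)\le C\Big[r+n\Big\{\frac{\min(r,D(\bar s))}{n^2}\Big\}^{2\beta/(4\beta+d)}\Big].$$

*(c) In the setting of (b), suppose also that $\beta>1$ and that ID($\gamma$) holds for some $\gamma>0$. Then, for a constant $C'$ that depends in addition on $\gamma$, with probability at least $1-C'/n$,*
$$n\,\mathcal E(\hat u)+\min_{T\in\mathbb R^{d\times d}}\|\tilde{\mathbf X}\hat MT-\tilde{\mathbf X}M\|_F^2\le C'r.$$

With $\tau=0$ and $\bar s$ as large as allowed, part (a) gives the bound in Theorem 2.1 of Wang et al. (2015) for our estimator, without their eigenvalue and growth conditions. Indeed, $D(|\mathcal A|)$ is at most a multiple of (2) when $d\le G$ and $\mathcal A\ne\emptyset$. Nothing is lost by requiring $D(|\mathcal A|)\le c_0n$. Beyond that range (2) is at least of order $n$, and the zero matrix already has error $O_P(n)$.

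Parts (b) and (c) are the main contribution. They use neither linearity nor coverage, their constants do not involve $G$, and by (4) they control a stronger loss. With $\tau=\infty$ they require no knowledge of $s$, $\beta$, $H$ or $\gamma$. If $\tau$ is a large multiple of $D(s)+\ell_n$, one estimator has all three guarantees for every exactly $s$-sparse regression satisfying the respective hypotheses.

In the corollaries, $d$, $\beta$ and $H$ are fixed, and $\eta=g(U)$ with $U$ and $g$ as in (b). Write
$$\Psi_n=\frac{s\log p}{n}+\Big(\frac{s\log p}{n^2}\Big)^{2\beta/(4\beta+d)}.$$

**COROLLARY 2.1** *If $\beta>d/4$, $\bar s=s$ and $\tau=\infty$, then $\mathcal E(\hat u)=O_P(\Psi_n)$.*

For the reduced predictors we obtain the following counterpart of Corollary 2.2 of Wang et al. (2015).

**COROLLARY 2.2** *If $\beta>\max(1,d/2)$, $\tau=\infty$ and ID($\gamma$) holds for a fixed $\gamma>0$, then*
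$$\min_T\|\tilde{\mathbf X}\hat MT-\tilde{\mathbf X}M\|_F^2=O_P\{s\log p+(\log n)^{d/2}\}.$$

For example, let $d=\beta=2$ and let $s\log p$ be a power of $\log n$. Ignoring logarithms, (3) is $n^{-2/3}$. Corollary 2.1 gives $n^{-4/5}$, and under identifiability part (c) gives $n^{-1}$. These rates cannot be improved, even for a known Gaussian design.

**THEOREM 2.2** *Fix $d\ge1$, $\beta>0$, $H\ge2$ and $\epsilon>0$. Suppose that $G\ge d+1$, $2d\le s\le p^{1-\epsilon}$ and $s\log p\le n$. Consider all laws with $X\sim N(0,I_p)$ and $\eta=g(U)$, where $U$ is a standardized reduction with at most $s$ predictors and $\|g\|_\beta\le H$. There are $c,\gamma>0$ such that, for large $n$ and every estimated $d$-dimensional reduction $\check u$, sparse or not,*
$$\sup\mathbb P\{\mathcal E(\check u)\ge c\Psi_n\}\ge1/2.$$
*Over the laws that also satisfy ID($\gamma$), the same holds with $\Psi_n$ replaced by $s\log p/n$.*

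**REMARK 2.1** *For $\beta>d/4$, $\Psi_n$ is thus the minimax rate, with no logarithmic gap. Under the conditions of Corollary 2.2, the bound of part (c) on $\mathcal E(\hat u)$ is optimal whenever $s\log p\ge(\log n)^{d/2}$, which always holds for $d\le2$. For rougher links, parts (b) and (c) contain the term $\ell_n/n$, of order $n^{-2\beta/d}$ up to logarithms. This is still polynomially smaller than the second term of (3), but we do not claim that it is optimal. Nor do we claim that the dependence on $d$ and $G$ in (a) is optimal.*

## 3 Examples

*Elliptical predictors.* If $X$ is elliptical and $\eta=g(U)$, then (4) gives ID($\gamma$) with $\gamma$ the squared $d$-th singular value of $\mathrm{cov}(U,L)$. Thus the coverage condition implies ID.

*Predictors with a Gaussian component.* Suppose the law of $X$ dominates $c\,N(\mu',\Sigma')$, where $c>0$ and $\Sigma'\succeq c\Sigma$. This covers Gaussian mixtures with such a component. Use primes for moments under that component, and let $U'$ be $U$ standardized under it. Put
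$$\gamma_0=\min_{|a|=1}E'\big|g(U)-E'\{g(U)\mid U'-aa^\top U'\}\big|^2.$$
By compactness, $\gamma_0>0$ unless $g$ is constant along some direction. We claim that ID($c^3\gamma_0/d$) holds.

Given $u$, let $\vartheta^2$ be the largest eigenvalue of $\mathrm{cov}'(U'\mid u)$, with unit eigenvector $a$. Conditionally on $U'-aa^\top U'$, the squared multiple correlation of $a^\top U'$ with $u$ is $1-\vartheta^2$. For Gaussian variables this is also the squared maximal correlation (Gebelein 1941). Hence every function of $u$ predicts $g(U)$ with mean squared error at least $\vartheta^2\gamma_0$ under the component, and at least $c\vartheta^2\gamma_0$ under the law of $X$. Since $c\Sigma\preceq\Sigma'\preceq\Sigma/c$, we also have $\|U-\Pi_uU\|^2\le d\vartheta^2/c^2$. This proves the claim.

*A case where sliced inverse regression fails.* Let $X_1,\varepsilon,X_3,\ldots,X_p$ be independent standard normal variables, and let
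$$X_2=\cos X_1+\varepsilon,\qquad \mathbb P(Y=1\mid X)=(1+\cos X_1)/2,\qquad G=2.$$
Then $X_1$ is sufficient. However, $\Sigma$ is diagonal and the only non-zero row of $B^0$ is the second. Any consistent estimator of $B^0$ therefore leads to the irrelevant predictor $X_2$. The preceding example applies with $c=1/4$ and $\Sigma'=\mathrm{diag}(1,1/2,1,\ldots,1)$. By Corollary 2.2, our estimator recovers the centered values of $X_1$, up to scale, with total squared error $O_P(\log p)$.

## 4 Proofs

We may assume that $n$ is large. Constants in Lemma 4.1 are absolute, and those in Lemma 4.2 and part (a) depend only on $\rho$ and $\lambda$. Elsewhere they may depend on the parameters listed in the statement being proved.

We use four standard inequalities. Each holds with probability at least $1-Ce^{-x}$ for $x\ge1$.

* **(F1)** An isotropic sub-Gaussian vector in $\mathbb R^k$ has squared norm at most $C(k+x)$. For $n$ independent copies and $k+x\le n$, the sample second-moment matrix is within $C\sqrt{(k+x)/n}$ of $I_k$ in operator norm (Vershynin 2012, Theorem 5.39 and Remark 5.40).
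* **(F2)** If $\zeta$ has independent centered sub-Gaussian coordinates and $W$ has zero diagonal, then $|\zeta^\top W\zeta|\le C(\|W\|_F\sqrt x+\|W\|_{op}x)$ (Rudelson & Vershynin 2013).
* **(F3)** Let $F$ be a convex 1-Lipschitz function of independent random vectors, each lying in a set of diameter at most $\sqrt2$. Then $F$ is within $C\sqrt x$ of its median. This follows from the convex distance inequality (Talagrand 1995, Theorem 4.1.1). If $F\ge0$, integrating the tail allows $(EF^2)^{1/2}$ in place of the median.
* **(F4)** A sum of independent variables with values in $[0,C]$ and total mean $m$ lies between $m/2-Cx$ and $2m+Cx$, by Bernstein's inequality.

To avoid any dependence on $G$ we use *sign averaging*. Let $\sigma$ be uniform on $\{-1,1\}^G$. Suppose that for each fixed $\sigma$ and all $x\ge1$,
$$\mathbb P(|V_\sigma|>a_0+a_1\sqrt x+a_2x)\le Ce^{-x}.$$
Then $(E_\sigma V_\sigma^2)^{1/2}$ obeys the same bound, with the $a_i$ multiplied by a constant. Indeed, the $L_m$ norm of $V_\sigma$ is at most $C(a_0+a_1\sqrt m+a_2m)$. Jensen's inequality transfers this to $(E_\sigma V_\sigma^2)^{1/2}$ for $m\ge2$, and Markov's inequality is applied with $m=x+1$.

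**PROOF OF PROPOSITION 2.1.** Let $K=\Phi\Phi^\top$. For diagonal $\Lambda$ with entries in $[3/4,1]$, the Schur complement formula gives
$$1/\{(\Lambda+K)^{-1}\}_{ii}=\Lambda_{ii}+\nu_i(\Lambda),\qquad \nu_i(\Lambda)=K_{ii}-K_{i,-i}\{(\Lambda+K)_{-i,-i}\}^{-1}K_{-i,i}.$$
Here $0\le\nu_i\le K_{ii}\le1/4$. The continuous map $\Lambda\mapsto\mathrm{diag}\{1-\nu_i(\Lambda)\}$ therefore sends the cube $[3/4,1]^n$ into itself. Brouwer's theorem gives a fixed point, at which the inverse has unit diagonal.

Let $R=(\Lambda+K)^{-1}$ and $R'=(\Lambda'+K')^{-1}$ be any such matrices for $\Phi$ and $\Phi'$. Write $\Lambda'-\Lambda=\mathrm{diag}(\delta)$. Then
$$R-R'=R\,\mathrm{diag}(\delta)R'+A,\qquad A=R(K'-K)R'.\tag{6}$$
The matrix $A$ has rank at most $N$. By (6), $\|A\|_{op}\le4/3+(4/3)^2/4<2$. Hence $\|A\|_F\le2\sqrt N$.

Taking diagonals in (6) gives $(R\circ R')\delta=-\mathrm{diag}(A)$, where $\circ$ is the entrywise product. Since $R^2\preceq(4/3)R$ and $R_{ii}=1$, we have $\sum_{j\ne i}R_{ij}^2\le1/3$, and likewise for $R'$. Thus $R\circ R'$ is symmetric, has unit diagonal, and has off-diagonal absolute row sums at most $1/3$. Its eigenvalues are at least $2/3$, so $|\delta|\le3\sqrt N$. Now (6) yields
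$$\|R-R'\|_F\le(16/9)|\delta|+2\sqrt N\le8\sqrt N.$$
The case $N=0$ gives uniqueness. $\square$

**Lemma 4.1** *Let $\Xi$ have $n$ independent rows, each a probability vector in $\mathbb R^G$. Put $\bar\Xi=E\Xi$ and $\nu_i=E|\Xi_i-\bar\Xi_i|^2\le1$. Let $A$ and $W$ be fixed $n\times n$ matrices of operator norm at most 2, with $W$ symmetric and of zero diagonal. With probability at least $1-Ce^{-x}$,*
$$\Big|\|A\Xi\|_F-\Big\{\|A\bar\Xi\|_F^2+\sum_i(A^\top A)_{ii}\nu_i\Big\}^{1/2}\Big|\le C\sqrt x,\tag{7}$$
$$|\langle\Xi,W\Xi\rangle-\langle\bar\Xi,W\bar\Xi\rangle|\le C\{(\|W\bar\Xi\|_F+\|W\|_F)\sqrt x+x\}.\tag{8}$$

*Proof.* The expression in braces in (7) is $E\|A\Xi\|_F^2$, so (7) follows from (F3).

Put $\Xi'=\Xi-\bar\Xi$. The difference in (8) is $2\langle W\bar\Xi,\Xi'\rangle+\langle\Xi',W\Xi'\rangle$. Hoeffding's inequality bounds the first term. The second equals $E_\sigma\{(\Xi'\sigma)^\top W(\Xi'\sigma)\}$. For each $\sigma$, the coordinates of $\Xi'\sigma$ are independent, centered and bounded by 2. Apply (F2) and sign averaging. $\square$

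**Conventions.** By (F1) and a union bound, with probability at least $1-C/n$,
$$\big|n^{-1}\|[f]\|_F^2-\|f\|^2\big|\le C\sqrt{D(|\mathcal S|)/n}\,\|f\|^2\le\|f\|^2/2\tag{9}$$
for all $|\mathcal S|\le2\bar s$, all $k$ and all $f\in\mathcal F_{\mathcal S}^k$. The case $k>1$ follows by summing over coordinates, and the last inequality fixes $c_0$. The same holds for $\|f\|_0^2$. We condition on an auxiliary sample with this property, so that $\mathcal U$ is fixed. Two consequences will be used.

* For $u\in\mathcal U$, the population second-moment matrix of $(1,u)$ has eigenvalues in $[1/3,4]$.
* For every standardized $U\in\mathcal F_{\mathcal S}^d$ with $|\mathcal S|\le\bar s$, there is $u^*\in\mathcal U_{\mathcal S}$ with $\|u^*-U\|\le2/n$.

A volume comparison gives $|\mathcal U_{\mathcal S}|\le(1+2n\sqrt{2d})^{d(|\mathcal S|+1)}$. There are thus at most $e^{4D(q)}$ candidates with $|\mathcal S|=q$. An inequality is made uniform over $u$, $v$ or $\mathcal S$ by taking $x$ equal to eight times the sum of those of $D_u$, $D_v$ and $D(|\mathcal S|)$ whose index varies. The total failure probability is then at most $C/n$, even after a further union over $J\le J_n$.

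**Lemma 4.2** *Let $X$ be elliptical. With probability at least $1-C/n$, for all $u\in\mathcal U$, $|\mathcal S|\le2\bar s$ and $t\in\mathcal F_{\mathcal S}^G$,*
$$|\langle[t],\mathbf L\rangle-nE(t^\top f^0)|\le C\sqrt{nD(|\mathcal S|)}\,\|t\|,\tag{10}$$
$$|\langle[t],R_u\mathbf L\rangle-nE\{t^\top(f^0-\Pi_uf^0)\}|\le C\sqrt{n\{D_u+D(|\mathcal S|)\}}\,\|t\|.\tag{11}$$

*Proof.* Let $w$ be a vector of $k$ orthonormal affine functions. For a unit vector $b$ and a sign vector $\sigma$, put $\zeta=[w]b$ and $\omega=\mathbf L\sigma$. Since $|\omega_i|=1$, the products $\zeta_i\omega_i$ are independent and sub-Gaussian. A $1/2$-net in $b$, followed by sign averaging, gives
$$\|[w]^\top\mathbf L-nE(wL^\top)\|_F\le C\sqrt{n(k+x)}\tag{12}$$
with probability at least $1-Ce^{-x}$. Taking $w$ to be a basis of $\mathcal F_{\mathcal S}^1$ proves (10).

For (11), split $t$ into $\Pi_ut$ and $t-\Pi_ut$. The coefficients of $\Pi_ut$ on $(1,u)$ have squared norm at most $3\|t\|^2$. Using the affine features in (5), and then (F1),
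$$\langle[\Pi_ut],R_u[\Pi_ut]\rangle\le48\|t\|^2\max_i|(1,u_i)|^2\le CD_u\|t\|^2.$$
As $\langle\mathbf L,R_u\mathbf L\rangle\le4n/3$, the Cauchy–Schwarz inequality gives $|\langle[\Pi_ut],R_u\mathbf L\rangle|\le C\sqrt{nD_u}\|t\|$.

Now let $w$ be an orthonormal basis of $(I-\Pi_u)\mathcal F_{\mathcal S}^1$, and write $R_u=I_n+W$. The identity part is covered by (12) and supplies the expectation in (11). The matrix $W$ is a function of $u_1,\ldots,u_n$, has zero diagonal, and satisfies $\|W\|_{op}\le1$.

Condition on all $u_i$ and $|z_i|$, where $z_i=\Sigma^{-1/2}(x_i-\mu)$. By (F1), $\max_i|z_i|^2\le Cp$ outside one event of probability at most $Cne^{-p}$. By ellipticity, the component of $z_i$ orthogonal to the $d$ directions of $u$ is conditionally uniform on a sphere in a space of dimension $p-d\ge p/2$. Hence the $\zeta_i$ are conditionally centered and sub-Gaussian, with constant $C$. The pairs $(\zeta_i,\omega_i)$ remain independent.

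Let $\bar\omega$ be the conditional mean of $\omega$, and put $\omega'=\omega-\bar\omega$. Then
$$\zeta^\top W\omega=\zeta^\top W\bar\omega+\tfrac14(\zeta+\omega')^\top W(\zeta+\omega')-\tfrac14(\zeta-\omega')^\top W(\zeta-\omega').$$
Both $|W\bar\omega|$ and $\|W\|_F$ are at most $\sqrt n$. A sub-Gaussian tail bound and (F2) therefore bound this expression by $C(\sqrt{nx}+x)$. A net in $b$ and sign averaging give
$$\|[w]^\top W\mathbf L\|_F\le C\{\sqrt{n(k+x)}+k+x\}.$$
Our choice of $x$ satisfies $k+x\le Cn$, so (11) follows. $\square$

**PROOF OF THEOREM 2.1(a).** Let $r_0=n\|\Sigma^{1/2}(B-B^0)\|_F^2+D(|\mathcal A|)+\tau$. Enlarge $\mathcal A$ to have at least $d$ elements, which does not change $D(|\mathcal A|)$. Choose a standardized $U\in\mathcal F_{\mathcal A}^d$ whose span contains the coordinates of $B^\top(X-\mu)$. Let $u^*$ be the corresponding candidate, and put $f^*=\Pi_{u^*}f^0$.

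The slope of $\Pi_Uf^0$ on $U$ has norm at most $\|f^0\|\le1$. Therefore
$$\|f^0-f^*\|\le\|f^0-\Pi_Uf^0\|+2/n\le C\sqrt{r_0/n}.$$
Also
$$\|P_{\mathcal S}R_u\mathbf L\|_F=\sup_{t\in\mathcal F_{\mathcal S}^G}\langle[t],R_u\mathbf L\rangle/\|[t]\|_F.\tag{13}$$
By (9) and (11), the square of (13) at $u^*$ is at most $C\{r_0+D(|\mathcal S|)\}$, with $C$ depending only on $\rho$. For $\lambda_0$ large, it follows that $Q_1(u^*)\le Cr_0$. Consequently
$$Q_1(\hat u)+D_{\hat u}\le Q(u^*)\le Cr_0.$$

Let $\mathcal S$ be the union of the supports of $\hat u$ and $u^*$, and take $t=f^*-\Pi_{\hat u}f^*\in\mathcal F_{\mathcal S}^G$. Then $D(|\mathcal S|)\le Cr_0$. By (11), (13) and (9),
$$\|t\|(\|t\|-\|f^0-f^*\|)\le E\{t^\top(f^0-\Pi_{\hat u}f^0)\}\le C\|t\|\sqrt{r_0/n}.$$
Hence $\|f^0-\Pi_{\hat u}f^0\|\le\|t\|+\|f^0-f^*\|\le C\sqrt{r_0/n}$.

Next let $e=\hat f-\Pi_{\hat u}f^0$. The normal equations give $\|[e]\|_F^2=\langle[e],\mathbf L-[\Pi_{\hat u}f^0]\rangle$, and the population version of the right side is zero. Apply (10) to the first term. To the second apply (9) with polarization, using $\|\Pi_{\hat u}f^0\|\le1$. This gives $n\|e\|^2/2\le C\sqrt{nD_{\hat u}}\|e\|$. Thus $n\|\hat f-f^0\|^2\le Cr_0$.

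Finally, $\|\tilde{\mathbf X}(\hat B-B^0)\|_F^2$ is at most
$$2\sum_{i\le2n}|(\hat f-\Pi_Uf^0)(x_i)|^2+2\sum_{i\le2n}|(\Pi_Uf^0-f^0)(x_i)|^2.$$
The first sum is at most $Cr_0$, by (9) on both samples. The second involves a non-random function and is $O_P(r_0)$ by Markov's inequality. $\square$

**Lemma 4.3** *Let $\|g\|_\beta\le H$ and $J\le J_n$. There is a function $g_J=\theta^\top\phi_J$ with $\|\theta\|_F^2\le C\ell_n$ and $\|g_J\|_\beta\le C$ such that $e_J=g-g_J$ has the following properties. For all reductions $V,V'$ with $\|V\|^2,\|V'\|^2\le4d$,*
$$\|e_J(V)\|\le C2^{-J\beta},\tag{14}$$
*and, if $\beta>1$,*
$$\|e_J(V)-e_J(V')\|\le C2^{-J(\beta-1)}\|V-V'\|.\tag{15}$$

*Proof.* Write $g=\sum c_{jk}\psi_{jk}$. The norm $\|g\|_\beta$ is equivalent to $\sup_{j,k}2^{j\beta}|c_{jk}|$ (Meyer 1992, Chapter 6; Giné & Nickl 2016, Section 4.3). Applying this to $b^\top g$ for unit vectors $b$ shows that the constants do not depend on $G$.

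Let $g_J$ retain those terms that occur in $\phi_J$ and whose support meets the ball of radius $\varrho=C_1\sqrt{\log n}$. Then $\|g_J\|_\beta\le C$ and
$$\|\theta\|_F^2\le C\varrho^d\sum_{j\le J_n}(j+1)^22^{j(d-2\beta)}\le C\ell_n.$$

At a point $z$ with $|z|\le\varrho$, every term whose support contains $z$ and whose level is at most $J-|z|$ is retained. Since $\sum_k(|\psi_{jk}|+2^{-j}|\nabla\psi_{jk}|)\le C$, we get $|e_J(z)|\le C2^{-\beta(J-|z|)}$. If $\beta>1$, we also get $\|\nabla e_J(z)\|_{op}\le C2^{-(\beta-1)(J-|z|)}$. For $|z|>\varrho$ both quantities are at most $C$.

Choose $a>0$ so small that $E\exp(4a|V|^2)\le C$ for all the reductions considered. Then choose $C_1$ so that $\exp(a\varrho^2)\ge2^{\beta J_n}$. It follows that, for all $z$,
$$|e_J(z)|\le C2^{-J\beta}e^{a|z|^2},\qquad \|\nabla e_J(z)\|_{op}\le C2^{-J(\beta-1)}e^{a|z|^2},$$
the latter when $\beta>1$. The first bound gives (14). For (15), integrate the gradient along the segment from $V$ to $V'$. Then use the Cauchy–Schwarz inequality and the sub-Gaussian bound $E|V-V'|^4\le C\|V-V'\|^4$. $\square$

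**PROOF OF THEOREM 2.1(b) AND (c).** Write
$$q(u)=\langle[\eta],R_u[\eta]\rangle,\qquad q(u,v,J)=\langle[\eta],R_{u,v,J}[\eta]\rangle.$$
Let $u^*$ be the candidate corresponding to $U$, so that $D_{u^*}\le D(s)$.

*Step 1: $q$ controls the loss.* Fix $u$ and condition on $u_1,\ldots,u_n$. Then $R_u$ is fixed and the rows of $[\eta]$ are independent. Their conditional variances $\nu_i$ are functions of $u_i$, take values in $[0,1]$, and have mean $\mathcal E(u)$.

Apply (7) with $A=R_u^{1/2}$. Because $R_u$ has unit diagonal, $\sqrt{q(u)}\ge(\sum_i\nu_i)^{1/2}-C\sqrt x$. Together with (F4), this gives
$$n\,\mathcal E(u)\le C\{q(u)+D_u\}\quad\text{for all }u\in\mathcal U.\tag{16}$$

*Step 2: fluctuations of the comparisons.* Condition on the design and put $W=R_u-R_{u,v,J}$. This matrix has zero diagonal, and $\|W\|_F\le8\sqrt{N_J}$ by Proposition 2.1. By (5), $q(u,v,J)\le(4/3)q(u)$. Since $R^2\preceq(4/3)R$ for both matrices, $\|W[\eta]\|_F\le C\sqrt{q(u)}$.

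Thus (8), with $\Xi=\mathbf L$, shows that with probability at least $1-Ce^{-x}$,
$$\big|\langle\mathbf L,W\mathbf L\rangle-q(u)+q(u,v,J)\big|\le q(u)/2+C(x+\sqrt{N_Jx}).\tag{17}$$
The constant here is absolute.

*Step 3: the criterion is small at $u^*$.* The function $g_J$ is Hölder continuous with exponent $b=\min(\beta,1/2)$ and a bounded constant. Therefore
$$n\|g_J(U)-g_J(u^*)\|^2\le Cn^{1-2b}\le C\ell_n.\tag{18}$$
The function $\eta-g_J(u^*)$ is bounded by a constant. By (14), (18) and (F4) with $x=2\log n$,
$$\|[\eta-g_J(u^*)]\|_F^2\le C(r+n2^{-2J\beta})\quad\text{for all }J\le J_n.$$
Note that $n2^{-2J_n\beta}\le\ell_n$. Inserting the coefficients of $g_J$ in (5) gives
$$q(u^*)\le Cr,\qquad q(u,u^*,J)\le C(r+n2^{-2J\beta})\quad\text{for all }u,J.\tag{19}$$

Apply (17) with $u=u^*$ fixed and $x=8D_v$. For $\lambda_0$ large, it gives $Q_2(u^*)\le3q(u^*)/2$. Next apply (7), conditionally on the design, with $\Xi=\mathbf L$ and $A=P_{\mathcal S}R_{u^*}$. Here $\|A\|_F^2\le2(|\mathcal S|+1)$, so
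$$\|P_{\mathcal S}R_{u^*}\mathbf L\|_F^2\le C\{q(u^*)+D(|\mathcal S|)\}$$
with $C$ absolute. Hence $Q_1(u^*)\le Cq(u^*)$.

Altogether $Q(\hat u)\le Q(u^*)\le C_2r$. If $\tau>C_2r$, the minimum in $Q(\hat u)$ must equal $Q_2(\hat u)$. Therefore
$$Q_2(\hat u)+D_{\hat u}\le C_2r.\tag{20}$$

*Step 4: proof of (b).* Put $D'=\min\{r,D(\bar s)\}$, so that $D_{\hat u}+D_{u^*}\le CD'$. Apply (17) uniformly in $u$ and $J$, with $v=u^*$ and $x=8D_u$. By (20) and the definition of $Q_2$,
$$q(\hat u)\le2q(\hat u,u^*,J)+C(r+\sqrt{N_JD'}).$$
Combining this with (16), we have for every $J\le J_n$
$$n\,\mathcal E(\hat u)\le C\{r+\sqrt{2^{Jd}D'}+q(\hat u,u^*,J)\}.\tag{21}$$

Take $J$ to be the smaller of $J_n$ and $\lceil(4\beta+d)^{-1}\log_2(n^2/D')\rceil$. Then
$$\sqrt{2^{Jd}D'}+n2^{-2J\beta}\le Cn(D'/n^2)^{2\beta/(4\beta+d)}+\ell_n.$$
Part (b) follows from (19) and (21).

*Step 5: proof of (c).* We improve the second bound in (19). The fine structure of the link will be fitted by the features of $u$, so that only its coarse part is needed from $u^*$.

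Fix $u$ and put $V=\Pi_uU$. This is an affine function of $u$ whose coefficients have squared norm at most $3d$. From the definition of $\|\cdot\|_\beta$, we can write $e_J(V)=h(u)$ with $\|h\|_\beta\le C$. Let $h_{J_n}$ be the approximation to $h$ given by Lemma 4.3. Then
$$\eta-g_J(u^*)-h_{J_n}(u)=\{\eta-g(U)\}+\{g_J(U)-g_J(u^*)\}+\{e_J(U)-e_J(V)\}+\{h(u)-h_{J_n}(u)\}.$$
The last three terms are controlled by (18), (15) and (14), respectively. The left side is bounded by a constant, so (F4) applies uniformly in $u$ and $J$. The coefficients of $g_J$ and $h_{J_n}$ have squared norm at most $C\ell_n$. Hence (5) gives
$$q(u,u^*,J)\le C\{r+D_u+n2^{-2J(\beta-1)}\|U-\Pi_uU\|^2\}.$$

Put $\delta=\|U-\Pi_{\hat u}U\|$. By (20) and (21),
$$n\,\mathcal E(\hat u)\le C_3\{r+\sqrt{2^{Jd}r}+n2^{-2J(\beta-1)}\delta^2\},$$
where $C_3$ does not depend on $J$. On the other hand, ID($\gamma$) implies
$$n\gamma\delta^2\le2n\,\mathcal E(\hat u)+2n\|\eta-g(U)\|^2\le2n\,\mathcal E(\hat u)+2r.$$
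Choose a fixed $J$ with $C_32^{-2J(\beta-1)}\le\gamma/4$; it is at most $J_n$ for large $n$. The last two displays give $n\,\mathcal E(\hat u)+n\delta^2\le C'r$.

Finally, $U-\Pi_{\hat u}U$ depends on at most $2\bar s$ predictors and has slope $M-\hat MT$ for some $T$. By (9) on both samples, $\|\tilde{\mathbf X}(M-\hat MT)\|_F^2\le3n\delta^2$. $\square$

**PROOF OF THE COROLLARIES.** For fixed $d$ and $p\ge n$, we have $D(s)\asymp s\log p$ and $r=D(s)+\ell_n$. If $\beta>d/4$, then $1-2\beta/d<d/(4\beta+d)$, so $\ell_n=o(n\Psi_n)$. Corollary 2.1 now follows from part (b), and Corollary 2.2 from part (c). $\square$

**PROOF OF THEOREM 2.2.** By the constant-weight Varshamov–Gilbert bound (Massart 2007, Lemma 4.10), there are $\mathcal M\ge\exp(cs\log p)$ subsets of $\{d+1,\ldots,p\}$, each of size $s-d$, with pairwise intersections of size at most $(s-d)/2$. Let $\theta$ range over their indicator vectors, scaled to unit length. For $0<t\le1$, and with $\mathbf e_j$ the coordinate vectors, put
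$$\Gamma_\theta=(\sqrt{1-t^2}\,\mathbf e_1+t\theta,\ \mathbf e_2,\ldots,\mathbf e_d),\qquad U=\Gamma_\theta^\top X.$$
The projections $\Gamma_\theta\Gamma_\theta^\top$ are at pairwise operator distance at least $\sqrt3t/2$.

We may assume that the slope matrix of $\check u$ has rank $d$, since adding directions only lowers the loss. Let $\check P$ be the projection onto its column space. The events
$$A_\theta=\{\|\check P-\Gamma_\theta\Gamma_\theta^\top\|_{op}<t/4\}$$
are disjoint. Suppose that $\mathbb P_\theta$ and $\mathbb P_0$ are laws of the sample with
$$1+\chi^2(\mathbb P_\theta,\mathbb P_0)\le\mathcal M/4\quad\text{for all }\theta.\tag{22}$$
Two applications of the Cauchy–Schwarz inequality give
$$\mathcal M^{-1}\sum_\theta\mathbb P_\theta(A_\theta)\le\mathcal M^{-1}\sum_\theta\{\mathcal M\,\mathbb P_0(A_\theta)/4\}^{1/2}\le1/2.$$
It therefore suffices to verify (22) and to bound the loss from below outside $A_\theta$. We do so for each term of $\Psi_n$.

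*First term.* Let $g_y(z)=1/(d+1)+c_1\sin z_y$ for $y\le d$, let $g_{d+1}=1-\sum_{y\le d}g_y$, and let the other coordinates be zero. For small $c_1$, the first $d+1$ coordinates are at least $1/(2d+2)$ and $\|g\|_\beta\le H$. The first $d$ columns of $\mathrm{cov}(U,L)$ form $c_1e^{-1/2}I_d$. By (4), the inequality in ID($\gamma$) then holds for all $u$, with $\gamma=c_1^2/e$. Outside $A_\theta$ the loss is consequently at least $\gamma t^2/16$.

Let $\mathbb P_0$ correspond to $t=0$. As $g$ is Lipschitz, $1+\chi^2(\mathbb P_\theta,\mathbb P_0)\le(1+Ct^2)^{2n}$. So (22) holds when $t^2$ is a small multiple of $s\log p/n$. This also proves the last assertion of the theorem.

*Second term.* Take $t=1$. Let $\varphi\ne0$ be a smooth function supported in $\{|z|\le1/10\}$, and let $1/h$ be an integer. For signs $\xi_k$, define
$$f_\xi(z)=c_1h^\beta\sum_{k\in\{1,\ldots,1/h\}^d}\xi_k\varphi(z/h-k),\qquad g=(1/2+f_\xi,\ 1/2-f_\xi,\ 0,\ldots,0).$$
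With $m=\lfloor\beta\rfloor+1$, we have $|\Delta_v^mf_\xi|\le Cc_1h^\beta\min\{1,(|v|/h)^m\}\le Cc_1|v|^\beta$. Thus $g$ is an admissible link for small $c_1$.

Let $\mathbb P_\theta$ be the law of the sample averaged over uniform signs, and let $\mathbb P_0$ correspond to $f=0$. The bumps have disjoint supports, and their second moments $b_k$ are of order $h^{2\beta+d}$. With $\xi'$ an independent copy of $\xi$,
$$1+\chi^2(\mathbb P_\theta,\mathbb P_0)=E\Big(1+4\sum_k\xi_k\xi_k'b_k\Big)^{2n}\le\exp\Big(32n^2\sum_kb_k^2\Big)\le\exp(Cn^2h^{4\beta+d}).$$
So (22) holds with $h\asymp(s\log p/n^2)^{1/(4\beta+d)}$, which tends to zero.

Fix any $\xi$ and any value $u$ of $\check u$ outside $A_\theta$. For a new $X$, the matrix $\mathrm{cov}(U\mid u)=\Gamma_\theta^\top(I-\check P)\Gamma_\theta$ has a unit eigenvector $a$ with eigenvalue at least $1/16$. Given $u$ and $U-aa^\top U$, the vector $U$ is therefore normal along a line, with variance at least $1/16$.

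That line meets the balls carrying the bumps in intervals of length at most $h/5$, separated by gaps of length at least $4h/5$. Apart from at most three intervals nearest the mode, each interval has at most a quarter of the probability of the adjacent gap on the side of the mode. Hence the conditional probability that $f_\xi(U)\ne0$ is at most $1/4+Ch\le1/2$.

By the Cauchy–Schwarz inequality, the conditional variance of $f_\xi(U)$ is then at least half its conditional second moment. Conditioning on $u$ alone can only increase the expected conditional variance. Therefore
$$\mathcal E(u)\ge Ef_\xi^2(U)=\sum_kb_k\ge ch^{2\beta}.$$
This bound holds for every $\xi$, so some pair $(\theta,\xi)$ incurs it with probability at least $1/2$. The larger of the two terms of $\Psi_n$ is at least $\Psi_n/2$, and the theorem follows. $\square$

## References

Alquier, P. & Biau, G. (2013), 'Sparse single-index model', *Journal of Machine Learning Research* **14**, 243–280.

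Baraud, Y., Huet, S. & Laurent, B. (2003), 'Adaptive tests of linear hypotheses by model selection', *The Annals of Statistics* **31**, 225–251.

Birgé, L. (2006), 'Model selection via testing: an alternative to (penalized) maximum likelihood estimators', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **42**, 273–325.

Cohen, M. B. & Peng, R. (2015), '$\ell_p$ row sampling by Lewis weights', *in* 'Proceedings of the 47th ACM Symposium on Theory of Computing', pp. 183–192.

Cook, R. D. (1998), *Regression Graphics*, Wiley, New York.

Fukumizu, K., Bach, F. R. & Jordan, M. I. (2009), 'Kernel dimension reduction in regression', *The Annals of Statistics* **37**, 1871–1905.

Gebelein, H. (1941), 'Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung', *Zeitschrift für Angewandte Mathematik und Mechanik* **21**, 364–379.

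Giné, E. & Nickl, R. (2016), *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press.

Hall, P., Kay, J. W. & Titterington, D. M. (1990), 'Asymptotically optimal difference-based estimation of variance in nonparametric regression', *Biometrika* **77**, 521–528.

Huang, D., Tian, S. & Lin, Q. (2023), 'On the structural dimension of sliced inverse regression', arXiv:2305.04340.

Ingster, Y. I. & Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

Li, K.-C. (1991), 'Sliced inverse regression for dimension reduction', *Journal of the American Statistical Association* **86**, 316–327.

Lin, Q., Li, X., Huang, D. & Liu, J. S. (2021), 'On the optimality of sliced inverse regression in high dimensions', *The Annals of Statistics* **49**, 1–20.

Lin, Q., Zhao, Z. & Liu, J. S. (2019), 'Sparse sliced inverse regression via Lasso', *Journal of the American Statistical Association* **114**, 1726–1739.

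Ma, Y. & Zhu, L. (2012), 'A semiparametric approach to dimension reduction', *Journal of the American Statistical Association* **107**, 168–179.

Massart, P. (2007), *Concentration Inequalities and Model Selection*, Springer, Berlin.

Meyer, Y. (1992), *Wavelets and Operators*, Cambridge University Press.

Radchenko, P. (2015), 'High dimensional single index models', *Journal of Multivariate Analysis* **139**, 266–282.

Rudelson, M. & Vershynin, R. (2013), 'Hanson–Wright inequality and sub-Gaussian concentration', *Electronic Communications in Probability* **18**, no. 82.

Steffen, M. F. (2023), 'PAC-Bayes bounds for high-dimensional multi-index models with unknown active dimension', arXiv preprint.

Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *The Annals of Statistics* **10**, 1040–1053.

Talagrand, M. (1995), 'Concentration of measure and isoperimetric inequalities in product spaces', *Publications Mathématiques de l'IHÉS* **81**, 73–205.

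Tan, K., Shi, L. & Yu, Z. (2020), 'Sparse SIR: optimal rates and adaptive estimation', *The Annals of Statistics* **48**, 64–85.

Vershynin, R. (2012), 'Introduction to the non-asymptotic analysis of random matrices', *in* 'Compressed Sensing: Theory and Applications', Cambridge University Press, pp. 210–268.

Wang, T., Zhao, H., Chen, M. & Zhu, L. (2015), 'Estimating a sparse reduction for general regression in high dimensions', manuscript dated September 30, 2015.

Xia, Y., Tong, H., Li, W. K. & Zhu, L.-X. (2002), 'An adaptive estimation of dimension reduction space', *Journal of the Royal Statistical Society: Series B* **64**, 363–410.

Xu, J., Jia, Y., Chen, Y. & Chen, X. (2026), 'Finite-smoothing efficiency and inference in single-index models', arXiv:2611.22384.

Yang, Z., Balasubramanian, K. & Liu, H. (2017), 'High-dimensional non-Gaussian single index models via thresholded score function estimation', *in* 'Proceedings of the 34th International Conference on Machine Learning'.
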